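\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sn}{Sn}
\DeclareMathOperator{\Cs}{Cs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}[Remark]{Example}
\numberwithin{equation}{section}

\title{A relay oscillator driven by linear multiplicative Gaussian noise which has no strong solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbu, Bonaccorsi and Tubaro obtained martingale solutions, in the sense of Filippov, for stochastic differential equations with a measurable drift of linear growth and a Lipschitz diffusion coefficient. We show that ``martingale'' cannot be replaced by ``strong'', even in $\R^3$ with a linear diffusion coefficient and a drift which is affine on each side of a plane. The example is the relay oscillator $\ddot Y+\sgn Y=t\dot B$ started at rest. More generally, let $0\le\beta<1$ and $p_*=\frac{1+3\beta}{2(1-\beta)}$. The oscillator $\ddot Y+|Y|^\beta\sgn Y=t^p\dot B$, $Y(0)=\dot Y(0)=0$, has a pathwise unique strong solution if $0\le p<p_*$. If $p>p_*$, its solution is unique in law, but the state at any positive time has an atomless conditional law given the noise. The case $p=p_*$ is not treated. We also give a periodically switched system which has no global strong solution from any initial point.
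\end{abstract}

\section{Introduction}
The subject of this paper is the stochastic system
\begin{equation}\label{sys}
dX+f(X)\,dt=\sigma(X)\,dW,\qquad X(0)=x,
\end{equation}
where $W$ is a Wiener process in $\R^n$, $f\colon\R^n\to\R^n$ is measurable with at most linear growth, and $\sigma$ is Lipschitz and possibly degenerate. As usual for systems with variable structure, $f$ is replaced by its Filippov map \cite{Fil},
\begin{equation}\label{fil}
F(x)=\bigcap_{\delta>0}\ \bigcap_{|N|=0}\overline{\mathrm{conv}}\,f\big(\{x':|x'-x|<\delta\}\setminus N\big).
\end{equation}

Barbu, Bonaccorsi and Tubaro \cite[Theorem 2.1]{BBT} obtained a martingale solution of \eqref{sys} for every $x$, as a limit in law of solutions with mollified drift. They remark that one should not hope for more in this generality, but give no example. Uniqueness may of course fail, already for $\sigma=0$. This leaves open whether at least one solution is strong, that is, whether the closed loop system always has a causal response to a given disturbance.

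A strong solution exists if $f$ is monotone (see \cite{BBT}), or if the coefficients are bounded and the noise is uniformly nondegenerate \cite{V}. Leobacher, Sz\"olgyenyi and Thonhauser \cite{LST} obtain one when the coefficients are smooth except for a jump of $f$ across a hypersurface, and the noise is uniformly transversal to that hypersurface. Their counterexample without transversality does not decide our question, because it has a strong solution in the sense of Filippov.

We show that the answer is negative for the relay oscillator
\begin{equation}\label{relay}
\ddot Y+\sgn Y=t\,\dot B,\qquad Y(0)=\dot Y(0)=0,
\end{equation}
where $B$ is a Brownian motion. With $X=(t,Y,\dot Y)$ this is system \eqref{sys} for $n=3$, $x=0$ and
\begin{equation}\label{coef}
f(x)=(-1,\,-x_3,\,\sgn x_2),\qquad \sigma(x)=\mathrm{diag}(0,0,x_1).
\end{equation}
There is a single switching plane, $f$ is affine on each side of it, and $\sigma$ is linear. To locate the point where strong solvability is lost, we study the family
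\begin{equation}\label{osc}
\ddot Y+|Y|^\beta\sgn Y=t^p\,\dot B,\qquad Y(0)=\dot Y(0)=0,
\end{equation}
where $0\le\beta<1$ and $p\ge0$. The threshold is
\[
p_*=\frac{1+3\beta}{2(1-\beta)},
\]
which equals $1/2$ for the relay. For $p<p_*$ pathwise uniqueness holds. For $p>p_*$ the solution is still unique in law, but no strong solution exists.

The classical equations without strong solutions lie outside the class \eqref{sys}. Tsirelson's drift \cite{T} depends on the past of the path. In Tanaka's equation and in the examples of Barlow \cite{Ba} and of Cox and Robinson \cite{CR}, the diffusion coefficient is not Lipschitz. The recent examples of Hess-Childs and Rowan \cite{HR} and of Luo and Zhao \cite{LZ} concern equations with singular coefficients. For degenerate noise and H\"older drift, Chaudru de Raynal \cite{C} showed that uniqueness in law may fail, which is a different phenomenon. We have not found in the literature an equation without strong solutions which satisfies the hypotheses of \cite{BBT}.

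The mechanism in \eqref{relay} is the following. At a small time $t$ the velocity and the period of oscillation are both of order $t^{3/2}$. The period depends on the energy, and the energy received from the noise depends on the phase. Together these effects separate nearby trajectories at a rate of order $t^{-4/3}\gg1/t$. Consequently, resampling the noise on an arbitrarily short initial interval has an effect which does not vanish with the length of the interval.

The closest earlier argument is that of \cite{LZ}, where strong solvability of a self-similar equation is excluded by the instability of its flow in logarithmic time. Our equation is not self-similar for $p\ne p_*$, and we estimate the nonlinear two-point motion directly. The rescaling used for this comes from the work of Pinsky and Wihstutz \cite{PW} and of Baxendale and Goukasian \cite{BG} on Lyapunov exponents. For effects of strong shear at infinity see \cite{CES}. We also use perturbed test functions \cite{K}, generalized couplings \cite{KS}, combined here with a change of time, and the logarithmic estimate of Crippa and De Lellis \cite{CD}.

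The main theorem is stated in Section 2, where we also introduce polar coordinates for \eqref{osc}. It is proved in Sections 3, 4 and 5. Section 6 treats arbitrary initial data, additive noise, and the approximation scheme of \cite{BBT}.

\paragraph{Notation}
We put $\varphi(y)=|y|^\beta\sgn y$. Its Filippov map is $\Phi(y)=\{\varphi(y)\}$, except that $\Phi(0)=[-1,1]$ if $\beta=0$. We set
\[
k=p+\tfrac12,\qquad m=\frac2{1+\beta},\qquad \nu=m-1\in(0,1],
\]
so that $p>p_*$ is equivalent to $\nu k>1$. We write $W^s=W(s+\cdot)-W(s)$. For an It\^o process $U$, the coefficient of $dt$ in $dU$ is denoted by $\A U$. The letters $C,c$ denote positive constants. Unless otherwise indicated, they and the constants in $O(\cdot)$ depend only on $\beta$ and $p$.

\section{Weak solutions and polar coordinates for the oscillator \eqref{osc}}

\begin{Definition}
A martingale (or weak) solution of \eqref{osc} consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_t)$-Wiener process $W$ in some $\R^n$, having $B$ as one of its components, and a continuous adapted process $Z=(Y,V)$ with $Z(0)=0$ and
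\begin{equation}\label{eq}
dY=V\,dt,\qquad dV+\eta\,dt=t^p\,dB,
\end{equation}
where $\eta$ is progressively measurable and $\eta\in\Phi(Y)$ a.e. The solution is strong if $Z$ is adapted to the completed natural filtration of $W$.
\end{Definition}

``Solution'' always means martingale solution. Solutions of \eqref{eq} on $[s,\infty)$ with an $\mathcal F_s$-measurable initial value, and solutions of \eqref{sys}, are defined in the same way. Unlike \cite{BBT}, we do not require $\eta$ to be bounded. Note that a strong solution may use the components of $W$ which do not appear in the equation.

\begin{theorem}\label{main}
Let $0\le\beta<1$ and $p\ge0$. Then \eqref{osc} has a solution. Moreover:\\
(i) if $p>p_*$, then for every solution and every $t>0$ the conditional law of $Z(t)$ given $W$ is a.s.\ without atoms, so that no solution is strong;\\
(ii) if $p>p_*$, then all solutions $Z$ have the same law;\\
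(iii) if $p<p_*$, then pathwise uniqueness holds and every solution is strong.
\end{theorem}

The Filippov map of the drift \eqref{coef} is $(-1,-x_3,\Phi(x_2))$ with $\beta=0$. Taking $p=1$ we obtain the result announced in the introduction.

\begin{Corollary}\label{cor}
System \eqref{sys} with coefficients \eqref{coef} and $x=0$ has a martingale solution, which is unique in law. Every solution satisfies $\P(X(t)=\Theta(W))=0$ for each $t>0$ and each measurable map $\Theta$.
\end{Corollary}

We begin with existence. Let $\varphi_\eps$, $0<\eps\le1$, be the mollification of $\varphi$ at scale $\eps$, as in \cite{BBT}.

\begin{Lemma}\label{exist}
Let $s\ge0$ and $z\in\R^2$. Let $Z_\eps$ solve \eqref{eq} with $\eta=\varphi_\eps(Y_\eps)$ and $Z_\eps(s)=z$. Then the laws of $(Z_\eps,W)$ are tight, and every limit point as $\eps\to0$ is a solution of \eqref{eq}.
\end{Lemma}
\begin{proof}
Each $\varphi_\eps$ is Lipschitz and $|\varphi_\eps(y)|\le2+|y|$. By integration by parts, $M=\int_s^\cdot t^p\,dB$ is a continuous functional of $B$. Gronwall's lemma bounds $Z_\eps$ on $[s,T]$ in terms of $\sup_{[s,T]}|M|$, uniformly in $\eps$. It therefore also bounds the Lipschitz constants of $Y_\eps$ and $M-V_\eps$, which gives tightness.

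If $\beta>0$, then $\varphi_\eps\to\varphi$ uniformly. If $\beta=0$, the convergence is locally uniform on $\R\setminus\{0\}$ and $|\varphi_\eps|\le1$. In both cases the limit $M-V$ is absolutely continuous, with derivative in $\Phi(Y)$ a.e. The independence of $W^t$ from the path of $(Z_\eps,W)$ up to time $t$ passes to the limit, so $W$ is a Wiener process in the filtration generated by $(Z,W)$.
\end{proof}

We measure the amplitude of the oscillation by
\[
R=\big(V^2+m|Y|^{1+\beta}\big)^{1/2}.
\]
Since $V=0$ a.e.\ on $\{Y=0\}$, we have $\eta V=\varphi(Y)V$ a.e. Hence
\begin{equation}\label{energy}
d(R^2)=2t^pV\,dB+t^{2p}\,dt.
\end{equation}
By localization, every solution of \eqref{osc} and every stopping time $\tau$ satisfy
\begin{equation}\label{moment}
\E R^2(t\wedge\tau)\le t^{2k}/(2k).
\end{equation}

Let $\Sn,\Cs$ be Lyapunov's generalized trigonometric functions, defined by
\[
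\Sn'=\Cs,\qquad \Cs'=-\varphi(\Sn),\qquad \Sn(0)=0,\quad\Cs(0)=1.
\]
They are Lipschitz and periodic, with least period $\ell$, and $\Cs^2+m|\Sn|^{1+\beta}=1$. We write $\T=\R/\ell\mathbb Z$ and denote by $\langle\cdot\rangle$ the mean over $\T$. From $(\Sn\Cs)'=\Cs^2-(1-\Cs^2)/m$ we get
\begin{equation}\label{mean}
\langle\Cs^2\rangle=1/(m+1).
\end{equation}
The formulas
\[
y=R^m\Sn\theta,\qquad v=R\Cs\theta,\qquad R=e^\rho
\]
define a homeomorphism $(\rho,\theta)\mapsto(y,v)$ of $\R\times\T$ onto $\R^2\setminus\{0\}$. It is locally Lipschitz, and it is a smooth diffeomorphism over $\{y\ne0\}$. We put
\[
\kappa=t^p/R,\qquad\omega=R^{-\nu},
\]
\[
N=(\Cs,\,-m\Sn),\qquad D=\big(\tfrac12-\Cs^2,\ \tfrac12m(m+1)\Sn\Cs\big).
\]

\begin{Lemma}\label{polar}
Let $s>0$ and let $Z$ solve \eqref{eq} on $[s,\infty)$.\\
(a) A.s., $Z(t)\ne0$ for all $t>s$. In particular, the zeros of $Y$ in $(s,\infty)$ are simple, and $\eta=\varphi(Y)$ a.e.\\
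(b) If $Z(s)\ne0$, then
\begin{equation}\label{pol}
d(\rho,\theta)=(0,\omega)\,dt+\kappa N(\theta)\,dB+\kappa^2D(\theta)\,dt.
\end{equation}
Moreover $Z=\Gamma_s(Z(s),W^s)$ for a measurable map $\Gamma_s$ which does not depend on the solution. Two such solutions $Z,Z'$ with the same $W$ a.s.\ coincide on $\{Z(s)=Z'(s)\}$, and a.s.\ never meet on its complement.
\end{Lemma}
\begin{proof}
(a) We use a standard covering argument, as in \cite[Section 4]{GL}. By Girsanov's theorem, applied up to the exit time of $Z$ from a large ball, we may assume that $\eta=0$. Fix $s<s'<T$. Given $\mathcal F_s$, the vector $Z(t)$ is Gaussian, with a density bounded uniformly in $t\in[s',T]$. Divide $[s',T]$ into intervals of length $\delta$. The path $V$ is $2/5$-H\"older. Hence, for small $\delta$, a zero of $Z$ in one of these intervals forces $|V|\le\delta^{1/3}$ and $|Y|\le\delta^{4/3}$ at its left endpoint. The probability that these inequalities hold at some endpoint is at most $C_{s,s',T}\,\delta^{5/3-1}$, which tends to $0$.

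(b) On $\{y\neq0\}$ the vector field $v\partial_y-\varphi(y)\partial_v$ equals $\omega\partial_\theta$, and
\[
\partial_v(\rho,\theta)=R^{-1}N(\theta),\qquad\tfrac12\partial_v^2(\rho,\theta)=R^{-2}D(\theta).
\]
It\^o's formula gives \eqref{pol} on every interval on which $Y\ne0$. By (a), $Y$ has finitely many zeros in $[s,T]$, so \eqref{pol} holds throughout by continuity. The coefficients of \eqref{pol} are locally Lipschitz, and the remaining assertions are standard properties of such equations.
\end{proof}

By Lemma \ref{exist} and uniqueness for \eqref{pol}, every solution of \eqref{pol} is global and represents a solution of \eqref{eq}.

\section{Nonexistence of a strong solution for $p>p_*$}
In this section and the next we assume that $\nu k>1$. We set
\[
r=R/t^k,\qquad\mu=(\kappa^2/\omega)^{1/3},\qquad\lambda=\omega\mu,\qquad\gamma=(\nu k-1)/4,
\]
so that
\begin{equation}\label{ident}
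\kappa=\mu\sqrt\lambda,\qquad r^2\kappa^2=1/t.
\end{equation}
We shall work in the region
\[
\G=\{(t,R):\ 0<t<1,\ t^\gamma<r<t^{-\gamma}\}.
\]
Since $\mu^3=t^{4\gamma}r^{\nu-2}$ and $(t\lambda)^{-3}=t^{8\gamma}r^{2\nu+2}$, we have on $\G$
\begin{equation}\label{small}
\mu^3\le t^{2\gamma},\qquad(t\lambda)^{-3}\le t^{4\gamma},\qquad\lambda\le\omega\le t^{-\nu k-\gamma},\qquad R\le t^{k-\gamma}\le1.
\end{equation}
We write $o(1)$ for a quantity which, while $(t,R(t))\in\G$, is bounded in absolute value by a deterministic function of $t$ tending to $0$ as $t\to0$. Thus $\mu$, $1/(t\lambda)$ and $1/(t\omega)$ are $o(1)$. By \eqref{pol}, any fixed product $\Pi$ of powers of $t$ and $R$ satisfies
\begin{equation}\label{power}
d\Pi=\Pi\,\big(O(\kappa)\,dB+O(\kappa^2+1/t)\,dt\big).
\end{equation}

The following lemma will be used to average over the fast variable $\theta$.

\begin{Lemma}\label{avg}
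Let $H(\theta,\xi)$ be continuous on $\T\times(\R^2\setminus\{0\})$ and positively homogeneous of degree $d$ in $\xi$. Assume that $\langle H(\cdot,\xi)\rangle<0$ for all $\xi\ne0$. Then there are a smooth function $K$ with the same homogeneity and a constant $c=c(H)>0$ such that
\[
H+\partial_\theta K\le-c|\xi|^d.
\]
If $H$ is independent of $\xi$, or is a quadratic form in $\xi$, then $K$ can be chosen of the same type.
\end{Lemma}
\begin{proof}
Choose a smooth $\tilde H$ of the same type as $H$, uniformly close to $H$ on $\T\times\{|\xi|=1\}$. Define $K$ by $\partial_\theta K=\langle\tilde H\rangle-\tilde H$ and $K(0,\xi)=0$. Then $K$ is periodic, and $H+\partial_\theta K=H-\tilde H+\langle\tilde H\rangle$ is negative on that compact set.
\end{proof}

Let $G_T$ be the event that $(t,R(t))\in\G$ for all $t\in(0,T]$.

\begin{Lemma}\label{size}
There is $T_1>0$ such that, for every solution of \eqref{osc}, all $0<s<T\le T_1$ and all $L\ge1$, we have $\P(G_T^c)\le CT^{\gamma\nu/4}$ and
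\[
\P\big(r(s)\ge L,\text{ or }r(t)\le L^{-1}(s/t)^{1/8}\text{ for some }t\in[s,T]\big)\le C\big(L^{-\nu/4}+T^{\gamma\nu/4}\big).
\]
\end{Lemma}
\begin{proof}
Let $a=\nu/2$. By \eqref{pol}, $\A(R^{-a})=\kappa^2R^{-a}H(\theta)$, where
\[
H=-a\big(\tfrac12-\Cs^2\big)+\tfrac12a^2\Cs^2,\qquad\langle H\rangle=\frac{a(a-\nu)}{2(m+1)}<0
\]
by \eqref{mean}. Take $K(\theta)$ from Lemma \ref{avg} and put $U=R^{-a}(1+\mu^3K(\theta))$. Since $\mu^3\omega=\kappa^2$, formula \eqref{power} gives
\[
\A U=\kappa^2R^{-a}\big(H+K'+O(\mu^3+1/(t\omega))\big).
\]
Hence, at small times and inside $\G$, we have $\A U\le0$ and $\frac12R^{-a}\le U\le2R^{-a}$.

We claim that, for small $t_0$ and $1\le L\le(2t_0)^{-\gamma}$,
\begin{equation}\label{dyadic}
\P\big(r(t)\notin(1/L,L)\text{ for some }t\in[t_0,2t_0]\big)\le CL^{-\nu/4}.
\end{equation}
By \eqref{moment}, $r$ reaches $[L,\infty)$ during $[t_0/2,2t_0]$ with probability at most $CL^{-2}$. Let $\tau=\inf\{t\ge t_0/2:r(t)\ge L^{-1/2}\}$. On $\{\tau>t_0/2\}$ we have $R^2\le t_0^{2k}/L$ throughout $[t_0/2,\tau\wedge t_0]$. So \eqref{energy} gives
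\[
\P(\tau>t_0)\int_{t_0/2}^{t_0}t^{2p}\,dt\le t_0^{2k}/L,
\]
that is, $\P(\tau>t_0)\le C/L$. On $\{\tau\le t_0,\ r(\tau)<L\}$, follow $U$ from time $\tau$ until $r$ leaves $(1/L,L)$ or $t=2t_0$. Before that time $(t,R)\in\G$, so $U$ is a positive supermartingale. It starts below $Ct_0^{-ka}L^{a/2}$, and it exceeds $ct_0^{-ka}L^a$ when $r=1/L$. The exit therefore occurs at $1/L$ with probability at most $CL^{-a/2}$. This proves \eqref{dyadic}.

For the first assertion of the lemma, sum \eqref{dyadic} over $t_0=2^{-i}T$, $i\ge1$, with $L=(2t_0)^{-\gamma}$. For the second, sum over $t_0=2^is\le T$, $i\geq0$, with $L$ replaced by $\min\{2^{i/8}L,(2t_0)^{-\gamma}\}$.
\end{proof}

The next lemma expresses the instability of the linear equation $\ddot x=x\dot B$. This instability is known (see \cite{PW,BG}). We give a direct proof in the form that we need.

\begin{Lemma}\label{lyap}
Let $a_1,a_2>0$ and $\mathcal L=a_1\xi_2\partial_1+a_2\xi_1^2\partial_2^2$. There are $q>0$ and a smooth function $\Psi>0$ on $\R^2\setminus\{0\}$, homogeneous of degree $-q$, such that $\mathcal L\Psi<0$.
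\end{Lemma}
\begin{proof}
After rescaling $\xi_2$ and multiplying $\mathcal L$ by a positive constant, we may assume that $\mathcal L=y\partial_x+2x^2\partial_y^2$. For $Q=x^2+(x+y)^2$ we have $\mathcal LQ=2Q$, and so
\[
\mathcal L\log Q=2-\frac{8x^2(x+y)^2}{Q^2}=\frac{2y^2(y+2x)^2}{Q^2}.
\]
This vanishes only where $z=y/x$ equals $0$ or $-2$. Choose $\psi\in C_0^\infty(\R)$ with $\psi'=0$ and $\psi''=1$ at these two points. The function $\psi(y/x)$ extends smoothly to $\R^2\setminus\{0\}$, and $\mathcal L[\psi(y/x)]=-z^2\psi'(z)+2\psi''(z)$ equals $2$ at $z=0,-2$. By compactness of the unit circle, $P=\log Q+\delta\psi(y/x)$ satisfies $\mathcal LP\ge c>0$ if $\delta>0$ is small. Put $\Psi=e^{-qP/2}$. Then
\[
\mathcal L\Psi=\tfrac q2\,\Psi\,\big(-\mathcal LP+q\,x^2(\partial_yP)^2\big).
\]
Since $x\,\partial_yP$ is bounded, this is negative for small $q$.
\end{proof}

We fix $q$ and $\Psi$ corresponding to $a_1=\nu$ and $a_2=\frac12\langle|\Sn|^{2\beta}\rangle$, with the convention $|\Sn|^0=1$. For nonzero points $z,z'$ with coordinates $(\rho,\theta)$, $(\rho',\theta')$ we define
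\[
\xi_t(z,z')=\big(\theta-\theta',\ (\rho'-\rho)/\mu\big).
\]
Here $\theta-\theta'$ is taken in $[-\ell/2,\ell/2)$ and $\mu$ is evaluated at $(t,e^\rho)$. The function $|\xi_t|$ is continuous on $(\R^2\setminus\{0\})^2$ and vanishes exactly on the diagonal. The main estimate says that two trajectories which are not extremely close at time $s$ are apart at time $T$, uniformly in $s$.

\begin{Lemma}\label{repel}
Let $j=2p+2$. There is $T_2>0$ with the following property. Let $0<s<T\le T_2$, let $Z$ solve \eqref{osc}, and let $Z'$ solve \eqref{eq} on $[s,\infty)$ with the same $W$ and with $Z'(s)\ne0$. Then $\xi(t)=\xi_t(Z(t),Z'(t))$ satisfies
\[
\E\Big[\,|\xi(T)|^{-q}\,;\ G_T\cap\{|Z(s)-Z'(s)|\ge s^j\}\Big]\le C_T,
\]
where $C_T$ depends only on $\beta$, $p$ and $T$.
\end{Lemma}
\begin{proof}
Put $a=\rho'-\rho$ and $b=\theta-\theta'$. Suppose that $(t,R)\in\G$ and $|\xi|\le\delta_0$, where $\delta_0<\min\{1,\ell/2\}$ is chosen below. Then $|a|\le\mu|\xi|$. The values of $\kappa$ and $\omega$ for $Z'$ are $\kappa e^{-a}$ and $\omega e^{-\nu a}$, so \eqref{pol} gives
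\begin{align*}
db&=\omega(1-e^{-\nu a})\,dt+O(\kappa|\xi|)\,dB+O(\kappa^2|\xi|)\,dt,\\
da&=\kappa\big(\Cs(\theta-b)-\Cs\theta+O(|a|)\big)\,dB+O(\kappa^2|\xi|)\,dt.
\end{align*}
We have $\xi=(b,a/\mu)$ and $\omega a=\lambda\xi_2$. Using \eqref{power} for $1/\mu$, together with \eqref{ident} and \eqref{small}, we obtain
\begin{equation}\label{xi}
\begin{aligned}
d\xi_1&=\lambda\big(\nu\xi_2+o(1)|\xi|\big)\,dt+\sqrt\lambda\,o(1)|\xi|\,dB,\\
d\xi_2&=\lambda\,o(1)|\xi|\,dt+\sqrt\lambda\,\big(\Cs(\theta-\xi_1)-\Cs\theta+o(1)|\xi|\big)\,dB.
\end{aligned}
\end{equation}

If $\delta_0$ is small enough, there is a continuous function $e_0\ge0$ on $\T$, with mean as small as we wish, such that
\[
\big|(\Cs(\theta-b)-\Cs\theta)^2-b^2|\Sn\theta|^{2\beta}\big|\le e_0(\theta)\,b^2,\qquad|b|\le\delta_0.
\]
Indeed, if $\beta>0$, then $\Cs\in C^1$ and $|\Cs'|=|\Sn|^\beta$, so $e_0$ can be a small constant. If $\beta=0$, then $\Cs$ is piecewise linear with slopes $\pm1$, and it suffices to have $e_0=1$ within distance $\delta_0$ of its two corners. By Lemma \ref{lyap} we can thus fix $\delta_0$ and $e_0$ so that
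\[
H(\theta,\xi)=\nu\xi_2\partial_1\Psi+\tfrac12|\Sn\theta|^{2\beta}\xi_1^2\,\partial_2^2\Psi+\tfrac12e_0(\theta)\,\xi_1^2\,|\partial_2^2\Psi|
\]
has negative mean for every $\xi\ne0$. Take $K$ from Lemma \ref{avg} and put
\[
U=\Psi(\xi)+\mu K(\theta,\xi).
\]
By \eqref{xi}, $\A\Psi(\xi)\le\lambda(H+o(1)|\xi|^{-q})$. In $\A(\mu K)$, the rotation of $\theta$ contributes $\mu\omega\,\partial_\theta K=\lambda\,\partial_\theta K$. All other terms are bounded by
\[
C\mu\big(\lambda+\kappa\sqrt\lambda+\kappa^2+1/t\big)|\xi|^{-q}=\lambda\,o(1)|\xi|^{-q}.
\]
Consequently, if $T_2$ is small, $t\le T_2$ and $(t,R)\in\G$, then $\Psi/2\le U\le2\Psi$ for all $\xi\neq0$, and
\[
\A U\le-c\lambda U,\qquad d[U]\le C\lambda U^2\,dt\qquad\text{when }0<|\xi|\le\delta_0.
\]
Here $[U]$ is the quadratic variation.

Choose $U_0$ so that $2\Psi\le U_0$ for $|\xi|\ge\delta_0/2$. Let $\chi\in C^2(\R)$ be convex, with $\chi=0$ on $(-\infty,U_0]$ and $\chi'=1$ on $[2U_0,\infty)$. Then $\chi(U)$ vanishes for $|\xi|\ge\delta_0/2$, and $\chi(U)\le U\chi'(U)$. Hence, now for all $\xi\ne0$,
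\[
\A\chi(U)\le-c\lambda\,\chi(U)+C\lambda.
\]
Let $n_0=\max\{jq,\nu k+\gamma\}$. By \eqref{small} we can decrease $T_2$ so that $c\lambda\ge n_0/t$, and we have $t^{n_0}\lambda\le1$. It follows that
\begin{equation}\label{weight}
\A\big(t^{n_0}\chi(U)\big)\le C.
\end{equation}

Let $E\in\mathcal F_s$ be the event that $(s,R(s))\in\G$ and $|Z(s)-Z'(s)|\ge s^j$. On $\G$ we have $R\le1$ and $\mu\le1$, so $|\xi|\le1$ implies $|Z-Z'|\le C|\xi|$. Thus on $E$ we have $|\xi(s)|\ge cs^j$ and $s^{n_0}\chi(U(s))\le C$. By Lemma \ref{polar}, $\xi$ never vanishes on $E$. We integrate \eqref{weight} on $E$, from $s$ until the exit from $\G$ or time $T$. Localization and Fatou's lemma give
\[
\E\big[T^{n_0}\chi(U(T));\ E\cap G_T\big]\le C.
\]
Since $\chi(U)\ge U-2U_0\ge c|\xi|^{-q}-2U_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We first check that the law of $V(s)$ is not concentrated at scale $s^j$. For $s\le1/2$,
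\[
V(s)=V(s-s^j)+\int_{s-s^j}^st^p\,dB-\int_{s-s^j}^s\eta\,dt.
\]
The stochastic integral is Gaussian, independent of $\mathcal F_{s-s^j}$, and has variance at least $cs^{2p+j}$. The last integral is at most $s^j$ in absolute value if $\sup_{[0,s]}|Y|\le1$. Therefore
\begin{equation}\label{ball}
\sup_{v\in\R}\P\big(|V(s)-v|<s^j\big)\le Cs^{j/2-p}+\P\big(\textstyle\sup_{[0,s]}|Y|>1\big)\to0\quad\text{as }s\to0.
\end{equation}

Fix $T\le T_2$. Let $\pi$ and $\pi_s$ be the conditional laws of $Z(T)$ given $W$ and given $W^s$, respectively. As $s\downarrow0$ the $\sigma$-fields $\sigma(W^s)$ increase and generate $\sigma(W)$. By martingale convergence, $\pi_s\to\pi$ weakly, a.s., along a sequence $s\downarrow0$.

For $s<T$, enlarge $\mathcal F_s$ by a copy $z'$ of $Z(s)$ which is independent of everything else, and set $Z'=\Gamma_s(z',W^s)$. The variables $Z(s)$, $z'$ and $W^s$ are independent, so $(Z(T),Z'(T))$ has law $\E[\pi_s\otimes\pi_s]$. By \eqref{ball}, $\P(|Z(s)-z'|<s^j)\to0$. The set $O_\delta=\{|\xi_T|<\delta\}$ is open. Hence Fatou's lemma and Lemma \ref{repel} give
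\[
\E\,(\pi\otimes\pi)(O_\delta)\le\limsup_{s\to0}\P(|\xi(T)|<\delta)\le\P(G_T^c)+C_T\delta^q.
\]
Since $\pi(\{0\})=0$ a.s., letting $\delta\to0$ yields
\begin{equation}\label{diag}
\E\,(\pi\otimes\pi)\{(z,z):z\in\R^2\}\le\P(G_T^c).
\end{equation}

Now let $Z^1,Z^2$ be conditionally independent copies of $Z$ given $W$. As in the construction of Yamada and Watanabe \cite{YW}, they are solutions with respect to a common filtration. Let $t>0$ and $T<\min\{t,T_2\}$. By Lemma \ref{polar}(b) and \eqref{diag},
\[
\P\big(Z^1(t)=Z^2(t)\big)=\P\big(Z^1(T)=Z^2(T)\big)\le\P(G_T^c).
\]
By Lemma \ref{size}, the right-hand side tends to $0$ with $T$. The left-hand side is the expected sum of the squared masses of the atoms of the conditional law of $Z(t)$ given $W$. So there are a.s.\ no atoms.
\end{proof}

\section{Uniqueness in law for $p>p_*$}
By Section 3, two solutions driven by the same noise do not stay close. We shall instead run them on different clocks, chosen so that both rotate at the same speed. This removes the shear, and a control of bounded energy then brings them together.

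\begin{Lemma}\label{couple}
Let $Z$ and $\tilde Z$ be solutions of \eqref{osc}. If $T$ is small, their laws on $C([0,T/2];\R^2)$ are not mutually singular.
\end{Lemma}
\begin{proof}
We realize $\tilde Z$ on an extension of the space of $Z$, independently of $(Z,W)$ and measurably with respect to $\mathcal F_0$. By Lemma \ref{size} we can fix $L\ge1$ such that, for all small $T$ and all $s\in(0,T)$, the following holds with probability at least $9/10$:
\begin{equation}\label{good}
G_T\text{ occurs},\quad r(s),\tilde r(s)\in(1/L,L),\quad r(t)>L^{-1}(s/t)^{1/8}\text{ on }[s,T].
\end{equation}
Put $M_0=2\log L+\ell$ and $M=7L^2M_0$. Constants $\delta$, $\Lambda$ and $T$ will be chosen below, in this order and independently of $s$.

\paragraph{The controlled process.}
For $t\ge s$ we define $(\hat t,\hat\rho,\hat\theta)$ by
\begin{equation}\label{hat}
\begin{aligned}
d\hat t&=J\,dt,\qquad\qquad\hat\kappa=J^{1/2}\,\hat t^{\,p}e^{-\hat\rho},\\
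d(\hat\rho,\hat\theta)&=(0,Je^{-\nu\hat\rho})\,dt+\hat\kappa N(\hat\theta)\,(dB+u\,dt)+\hat\kappa^2D(\hat\theta)\,dt.
\end{aligned}
\end{equation}
The initial value is $(s,\tilde\rho(s),\tilde\theta(s))$. Angles are lifted to $\R$, with $|\tilde\theta(s)-\theta(s)|\le\ell$. We set
\[
\zeta=(\hat\rho-\rho,\,\hat\theta-\theta),\qquad w=\log(\hat t/t),\qquad J=e^{\nu\zeta_1},\qquad u=-\Lambda\,\frac{\kappa^2}{\hat\kappa}\,N(\hat\theta)\cdot\zeta.
\]
The coefficients are locally Lipschitz, so there is a unique local solution. Note that $Je^{-\nu\hat\rho}=\omega$ and $\hat\kappa=\kappa\exp(pw+(\nu/2-1)\zeta_1)$. Hence, while $|\zeta|\le M$ and $|w|\le1$,
\begin{equation}\label{zeta}
\begin{aligned}
d\zeta&=-\Lambda\kappa^2N(\hat\theta)\,(N(\hat\theta)\cdot\zeta)\,dt+O_M(|\zeta|+|w|)\,\kappa\,dB+O_M(|\zeta|+|w|)\,\kappa^2dt,\\
dw&=(e^{\nu\zeta_1-w}-1)\,dt/t.
\end{aligned}
\end{equation}
The subscript $M$ indicates constants which may depend on $M$, but not on $\delta$ or $\Lambda$.

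\paragraph{A Lyapunov function.}
The functions $\Cs$ and $\Sn$ are linearly independent, so $H(\theta,\zeta)=-2(N(\theta)\cdot\zeta)^2$ has negative mean for $\zeta\ne0$. Lemma \ref{avg} gives a quadratic form $K(\theta,\cdot)$ with $H+\partial_\theta K\le-c_0|\zeta|^2$, where $c_0>0$. We put
\[
U=\delta r^2\big(|\zeta|^2+\Lambda\mu^3K(\hat\theta,\zeta)\big)+w^2.
\]
We have $r^2\kappa^2=1/t$, $r^2\mu^3=1/(t\omega)$, and
\[
d(r^2)=r^2\big(O(\kappa)\,dB+O(\kappa^2)\,dt-2k\,dt/t\big).
\]
So, while $(t,R)\in\G$, $|\zeta|\le M$ and $|w|\le1$, equations \eqref{hat} and \eqref{zeta} give
\begin{align*}
t\,\A(r^2|\zeta|^2)&\le\Lambda H(\hat\theta,\zeta)+C_M(|\zeta|^2+w^2)-2kr^2|\zeta|^2,\\
t\,\A(r^2\Lambda\mu^3K)&=\Lambda\,\partial_\theta K(\hat\theta,\zeta)+o(1)(|\zeta|^2+w^2),\\
t\,\A(w^2)&\le-w^2+C_M|\zeta|^2.
\end{align*}
In the second line, $|o(1)|\le C_{M,\Lambda}(\mu^3+1/(t\omega))$. In the third we used $2w(e^{-w}-1)\le-\frac54w^2$ for $|w|\le1$.

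Choose $\delta>0$ with $\delta(C_M+1)\le\frac12$ and $20\,\delta L^2M_0^2<1$. Next choose $\Lambda$ with $\delta c_0\Lambda\ge C_M+\frac32$. Finally choose $T$ so small that, for $t\le T$ and on $\G$, the above $o(1)$ is at most $1$ and $\Lambda\mu^3|K|\le\frac12|\zeta|^2$. Since $k>1$, we obtain
\[
t\,\A U\le-|\zeta|^2-\tfrac12w^2-2k\delta r^2|\zeta|^2\le-|\zeta|^2-\tfrac12U.
\]
Therefore, as long as the above restrictions hold,
\[
S(t)=(t/s)^{1/2}U(t)+\int_s^t(t'/s)^{1/2}|\zeta(t')|^2\,\frac{dt'}{t'}
\]
is a nonnegative local supermartingale.

Let $\tau=s$ if $r(s)$ or $\tilde r(s)$ lies outside $(1/L,L)$. Otherwise let $\tau$ be the first $t\ge s$ at which one of the following occurs:
\begin{gather*}
t=T,\qquad(t,R)\notin\G,\qquad r\le L^{-1}(s/t)^{1/8},\\
S\ge20\,\delta L^2M_0^2,\qquad|\zeta|\ge M,\qquad|w|\ge1.
\end{gather*}
If the conditions in \eqref{good} hold at time $s$, then $|\zeta(s)|\le M_0$, $w(s)=0$ and $S(s)\le2\delta L^2M_0^2$. In that case $S$ reaches its threshold with probability at most $1/10$. Moreover, for $s\le t\le\tau$,
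\begin{equation}\label{decay}
|\zeta|^2\le40L^4M_0^2\,(s/t)^{1/4}<M^2,\qquad w^2\le20\,\delta L^2M_0^2\,(s/t)^{1/2}<1,
\end{equation}
so the last two stopping conditions are not reached. It follows that $\P(\tau=T)\ge4/5$. By the definition of $\tau$ we also have
\begin{equation}\label{cost}
\int_s^\tau u^2\,dt\le C_{M,\Lambda}\int_s^\tau\frac{|\zeta|^2}{r^2}\,\frac{dt}t\le C_{M,\Lambda}L^2\int_s^\tau(t/s)^{1/4}|\zeta|^2\,\frac{dt}t\le C_1,
\end{equation}
where $C_1$ is deterministic and independent of $s$.

\paragraph{Change of measure.}
After $\tau$ we continue \eqref{hat} with $J=1$ and $u=0$. Let $\hat Z$ be the path which equals $\tilde Z$ on $[0,s]$ and has coordinates $(\hat\rho(t),\hat\theta(t))$ at time $\hat t(t)$. By \eqref{cost} and Girsanov's theorem, $B+\int_s^\cdot u\,dt$ is a Brownian motion under an equivalent measure $\Q$. This measure agrees with $\P$ on $\mathcal F_s$ and satisfies $\E_\Q(d\P/d\Q)^2\le e^{C_1}$. Under $\Q$, the process $\int_s^\cdot J^{1/2}(dB+u\,dt)$ is a Brownian motion in the time $\hat t$, and in that time \eqref{hat} is exactly \eqref{pol}. By uniqueness for \eqref{pol}, the law of $\hat Z$ under $\Q$ is the law of $\tilde Z$.

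On $\{\tau=T\}$, estimate \eqref{decay} gives $|\zeta|+|w|\le C_Ms^{1/16}$ for $t\in[\sqrt s,T]$. For $t\in[s,\sqrt s]$ we have $\hat t\le e\sqrt s$ and $e^{\hat\rho}\le e^MR\le e^Mt^{k-\gamma}$. Thus on this event
\[
\sup_{s\le t\le T}\big(|\hat t(t)-t|+|\hat Z(\hat t(t))-Z(t)|\big)
\]
is bounded by a deterministic quantity which tends to $0$ with $s$. Since $Z$ and $\tilde Z$ are continuous and vanish at time $0$,
\begin{equation}\label{close}
\mathbf 1_{\{\tau=T\}}\sup_{[0,T/2]}|\hat Z-Z|\to0\quad\text{in $\P$-probability as }s\to0.
\end{equation}

Suppose that the two laws are mutually singular. Then there is a compact set $\mathcal K\subset C([0,T/2];\R^2)$ with $\P(Z\in\mathcal K)\ge4/5$ and $\P(\tilde Z\in\mathcal K)=0$. Let $\mathcal K_\eps$ be its $\eps$-neighbourhood. By \eqref{close}, $\liminf_{s\to0}\P(\hat Z\in\mathcal K_\eps)\ge3/5$. On the other hand, the Cauchy--Schwarz inequality gives
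\[
\P(\hat Z\in\mathcal K_\eps)^2\le e^{C_1}\,\Q(\hat Z\in\mathcal K_\eps)=e^{C_1}\,\P(\tilde Z\in\mathcal K_\eps).
\]
The right-hand side does not depend on $s$ and tends to $0$ with $\eps$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $P_1,P_2$ be the laws of two solutions on $C([0,\infty);\R^2)$, and let $(\mathcal B_s)$ be the canonical filtration. By Lemma \ref{polar}, for every $s>0$ the conditional law of the path given $\mathcal B_s$ is given by the same kernel under $P_1$ and $P_2$. Hence $dP_1/d(P_1+P_2)$ has a $\mathcal B_s$-measurable version for every $s>0$, and therefore a $\mathcal B_{0+}$-measurable version.

Let $E\in\mathcal B_{0+}$ be the set where this version exceeds $1/2$. If $P_1\ne P_2$, then $P_1(E)>0$ and $P_2(E^c)>0$. Condition the first solution on $\{Z\in E\}$ and the second on $\{Z\notin E\}$. These events belong to $\mathcal F_0$, so we again obtain two solutions. Their laws are mutually singular on every interval $[0,T/2]$, which contradicts Lemma \ref{couple}.
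\end{proof}

\section{Existence of a strong solution for $p<p_*$}
\begin{proof}[Proof of Theorem \ref{main}(iii)]
Here
\[
\vartheta=1+\beta(k+1)-k=(1+\beta)(1-\nu k)>0.
\]
Let $Z$ be a solution and put $y(t)=t^{-k-1}Y(t)$. By \eqref{moment}, $\E\,y(t)^2\le C$. Hence
\[
\E\int_0^1t^{-2p}\eta^2\,dt\le C\int_0^1t^{2\vartheta-1}\,dt<\infty.
\]
By Girsanov's theorem and localization, the law of $Z$ on $[0,1]$ is absolutely continuous with respect to the law of the process with $\eta=0$. For that process, $y(t)$ is a centred Gaussian variable with a positive variance independent of $t$. It therefore satisfies $\E(|y(t)|+1/i)^{\beta-1}\le C\log i$ for integers $i\ge2$. By Fatou's lemma, under the Gaussian law the quantity
\[
I(T)=\liminf_{i\to\infty}\frac1{\log i}\int_0^Tt^{\vartheta-1}\big(|y(t)|+1/i\big)^{\beta-1}dt
\]
has expectation at most $CT^\vartheta$. Since $I$ is nondecreasing, $I(T)\to0$ a.s.\ as $T\to0$. By absolute continuity, the same holds for $Z$.

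Let $Z'$ be another solution with the same $W$, and put $y'(t)=t^{-k-1}Y'(t)$ and
\[
A(T)=\int_0^Tt^{-k}|\varphi(Y)-\varphi(Y')|\,dt=\int_0^Tt^{\vartheta-1}|\varphi(y)-\varphi(y')|\,dt.
\]
This has finite expectation. By \eqref{eq} and Lemma \ref{polar}(a), $|V-V'|\le t^kA$, and so $|y-y'|\le A$. Considering separately the cases $|y-y'|\le|y|/2$ and $|y-y'|>|y|/2$, we find that for $y\ne0$
\[
|\varphi(y)-\varphi(y')|\le C|y-y'|\,\big(|y|+|y-y'|\big)^{\beta-1}.
\]
The function $x\mapsto x(|y|+x)^{\beta-1}$ is increasing on $[0,\infty)$. Replacing $|y-y'|$ by $A+1/i$, we get
\[
\dot A\le Ct^{\vartheta-1}(A+1/i)\,\big(|y|+1/i\big)^{\beta-1}\quad\text{a.e.}
\]
Hence
\[
\log\big(1+iA(T)\big)\le C\int_0^Tt^{\vartheta-1}\big(|y|+1/i\big)^{\beta-1}dt.
\]
If $A(T)>0$, dividing by $\log i$ and letting $i\to\infty$ gives $1\le CI(T)$. So, a.s., $A(T)=0$ for all sufficiently small $T$, and $Z=Z'$ on a random initial interval. Lemma \ref{polar}(b), applied at all rational times $s>0$, now shows that $Z=Z'$ on $[0,\infty)$. By the Yamada--Watanabe theorem \cite{YW}, every solution is strong.
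\end{proof}

\begin{Remark}
If $Y$ solves \eqref{osc} with a gain $\alpha>0$ in front of $\varphi$, then $s^{-k-1}Y(s\,\cdot)$ solves it with the gain $\alpha s^\vartheta$. Since $\vartheta\ne0$ for $p\ne p_*$, Theorem \ref{main} holds for every gain. For $p=p_*$ the gain cannot be scaled away, and our arguments do not decide strong solvability.
\end{Remark}

\section{Other systems without strong solutions}
In Corollary \ref{cor} the initial point is special. However, a sliding mode controller can bring the system to such a point in finite time, and then the obstruction affects all initial data.

Let $h$ and $d_0$ be the $4$-periodic functions given on $[0,4)$ by
\[
h(z)=(1-|z-1|)^+,\qquad d_0(z)=\tfrac12\,\mathbf 1_{(2,4)}(z),
\]
and let
\begin{equation}\label{per}
f(x)=\big(-1,\,-x_3,\ \sgn x_2+d_0(x_1)\sgn x_3\big),\qquad\sigma(x)=\mathrm{diag}\big(0,0,h(x_1)\big).
\end{equation}
Then $f$ is piecewise affine with linear growth, and $\sigma$ is bounded and Lipschitz. Periods of noise alternate with periods in which the twisting controller of Levant \cite{L} acts.

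\begin{theorem}\label{all}
There is no $x\in\R^3$ for which system \eqref{sys} with coefficients \eqref{per} has a strong solution on $[0,9]$.
\end{theorem}
\begin{proof}
Suppose that $X=(x_1+t,Y,V)$ is a strong solution. Put $B=W_3$, $Z=(Y,V)$ and $R^2=V^2+2|Y|$. For a.e.\ $t$, the third component of the selection of $F(X)$ has the form $\eta_1+d_0\eta_2$, with $\eta_1\in\Phi(Y)$ and $\eta_2\in\Phi(V)$, where $\beta=0$. As in \eqref{energy},
\begin{equation}\label{en2}
d(R^2)=(h^2-2d_0|V|)\,dt+2hV\,dB.
\end{equation}
Choose $t_0\in[0,4)$ with $x_1+t_0\in4\mathbb Z$.

On $(t_0+2,t_0+4)$ we have $h=0$ and $d_0=\frac12$. The function $U=R^3+YV$ lies between $\frac12R^3$ and $\frac32R^3$, and a.e.\ on this interval
\[
\dot U=-\tfrac32R|V|+V^2-|Y|-\tfrac12\eta_2Y\le-\tfrac12V^2-\tfrac12|Y|\le-\tfrac14R^2\le-c\,U^{2/3}.
\]
So there is $r_0>0$ such that $R(t_0+2)\le r_0$ implies $Z(t_0+4)=0$.

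Let $0<\delta<1$. On $[t_0+1,t_0+2-\delta]$ we have $h\ge\delta$, and the drift of $V$ is bounded. By Girsanov's theorem, $Z(t_0+2-\delta)$ lies in any given neighbourhood of $0$ with positive probability. By \eqref{en2},
\[
\E\big[R^2(t_0+2)\,\big|\,\mathcal F_{t_0+2-\delta}\big]\le R^2(t_0+2-\delta)+\delta^3.
\]
Taking $\delta$ small, we get $\P(R(t_0+2)\le r_0)>0$. Hence $\P(Z(t_1)=0)>0$, where $t_1=t_0+4$.

On $\{Z(t_1)=0\}$, the process $Z(t_1+\cdot)$ solves \eqref{relay} on $[0,1]$ with the noise $W^{t_1}$. Since $X$ is strong, this process is a measurable function of the independent paths $W|_{[0,t_1]}$ and $W^{t_1}$, and it is nonanticipating in the second. By Fubini's theorem we can freeze the first path and obtain a strong solution of \eqref{relay} on $[0,1]$. It extends to $[0,\infty)$ by means of $\Gamma_1$, which contradicts Theorem \ref{main}(i).
\end{proof}

Neither the jump of $f$ nor the dependence of $\sigma$ on the state is essential.

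\begin{Example}
Fix $\beta\in[0,1)$ and an integer $p>p_*$. Let $h\in C_0^\infty(\R)$ satisfy $h(z)=z^p$ on $[0,1]$. Consider in $\R^4$ the system with additive noise
\[
\begin{array}{ll}
dX_1=dt,&\quad dX_3=\big(X_4+h(X_1)X_2\big)\,dt,\\[2pt]
dX_2=dB,&\quad dX_4=-\big(\varphi(X_3)+h'(X_1)X_2\big)\,dt,
\end{array}
\]
and $X(0)=0$. Its drift has linear growth, and it is locally $\beta$-H\"older if $\beta>0$. The pair $Y=X_3$, $V=X_4+h(t)B$ solves \eqref{osc} on $[0,1]$, so this system has no strong solution. Thus the local Lipschitz condition on the drift in It\^o's existence theorem cannot be replaced by a local H\"older condition of any order less than $1$, even if $\sigma$ is constant and uniqueness is not required.
\end{Example}

Finally, the passage to a new probability space in the construction of \cite{BBT} cannot be avoided.

\begin{Corollary}\label{approx}
Let $p>p_*$, and let $Z_\eps$ be the approximations of Lemma \ref{exist} with $s=0$ and $z=0$, all driven by the same $W$. Then $Z_\eps$ converges in law as $\eps\to0$. However, there are no $t>0$ and no sequence $\eps_i\to0$ for which $Z_{\eps_i}(t)$ converges in probability.
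\end{Corollary}
\begin{proof}
Convergence in law follows from Lemma \ref{exist} and Theorem \ref{main}(ii). A limit in probability of $Z_{\eps_i}(t)$ would have the form $\Theta(W)$. Any limit point of the laws of $(Z_{\eps_i},W)$ would then be a solution with $Z(t)=\Theta(W)$ a.s., contrary to Theorem \ref{main}(i).
\end{proof}

\begin{Remark}
The second order example in \cite[Section 2]{BBT} switches on a tilted line. With such a line, \eqref{relay} becomes $\ddot Y+\sgn(Y+\eps\dot Y)=t\dot B$, $\eps>0$. In the variables $Y$ and $Y+\eps\dot Y$, the map $f$ is the sum of a Lipschitz map and a monotone one, so this equation has a unique strong solution. As in Lemma \ref{exist}, these solutions are tight and their limit points as $\eps\to0$ solve \eqref{relay}. Hence Corollary \ref{approx} applies to them as well: as the tilt vanishes, they converge in law but not in probability.
\end{Remark}

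\begin{thebibliography}{99}
\bibitem{BBT} V. Barbu, S. Bonaccorsi, L. Tubaro, Stochastic differential equations with variable structure driven by multiplicative Gaussian noise and sliding mode dynamic, arXiv:1504.06439 (2015).
\bibitem{Ba} M. T. Barlow, One-dimensional stochastic differential equations with no strong solution, J. London Math. Soc. (2) 26 (1982), 335--347.
\bibitem{BG} P. H. Baxendale, L. Goukasian, Lyapunov exponents for small random perturbations of Hamiltonian systems, Ann. Probab. 30 (2002), 101--134.
\bibitem{C} P.-E. Chaudru de Raynal, Weak well posedness for hypoelliptic stochastic differential equation with singular drift: a sharp result, arXiv:1606.05458 (2016).
\bibitem{CES} D. Chemnitz, M. Engel, M. Scheutzow, Stochastic flows with strong shear, Part I: strong completeness and set attractors, arXiv:2610.06321 (2026).
\bibitem{CR} A. M. G. Cox, B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519 (2022).
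\bibitem{CD} G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, J. Reine Angew. Math. 616 (2008), 15--46.
\bibitem{Fil} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
\bibitem{GL} A. Gomez, J. J. Lee, C. Mueller, E. Neuman, M. Salins, On uniqueness and blowup properties for a class of second order SDEs, arXiv:1702.07419 (2017).
\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883 (2026).
\bibitem{KS} A. Kulik, M. Scheutzow, Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach, Ann. Probab. 48 (2020), 3041--3076.
\bibitem{K} H. J. Kushner, Approximation and Weak Convergence Methods for Random Processes, MIT Press, 1984.
\bibitem{LST} G. Leobacher, M. Sz\"olgyenyi, S. Thonhauser, On the existence of solutions of a class of SDEs with discontinuous drift and singular diffusion, Electron. Commun. Probab. 20 (2015); arXiv:1311.6226.
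\bibitem{L} A. Levant, Sliding order and sliding accuracy in sliding mode control, Internat. J. Control 58 (1993), 1247--1263.
\bibitem{LZ} D. Luo, G. Zhao, Strong solvability and its failure for critical SDEs, arXiv:2610.41128 (2026).
\bibitem{PW} M. A. Pinsky, V. Wihstutz, Lyapunov exponents of nilpotent It\^o systems, Stochastics 25 (1988), 43--57.
\bibitem{T} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975), 416--418.
\bibitem{V} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, Math. USSR Sbornik 39 (1981), 387--403.
\bibitem{YW} T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, J. Math. Kyoto Univ. 11 (1971), 155--167.
\end{thebibliography}

\end{document}
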